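# Minimax Treatment Selection with a Binary Outcome: The Price of the Link Function and of the Treatment Burden

Claude

*Autonomous unpublished manuscript*

### Summary

When disease risk follows a generalized linear model and treatment carries no burden, the optimal treatment rule depends only on the marker-treatment interaction. One might hope that a randomized trial can then learn the rule equally well whatever the main effect of the markers. We determine when this is so. We find the minimax regret, up to constant factors, for every smooth link, for linear and nonlinear interactions, for main effects ranging from arbitrary to as smooth as the interaction, and uniformly over small treatment burdens. Without burden, an arbitrary main effect is harmless if and only if the link is essentially the identity or a shifted logarithm. For every other link, including the logit, it removes all benefit of the model: even if the interaction is exactly linear, no method improves on the $n^{-2/3}$ rate of direct search. As the main effect becomes smoother, the rate passes through up to two new regimes before reaching $n^{-1}$. In these regimes a new estimator is polynomially faster than the known rates of both regression and direct search. A positive burden has a separate price, which only the identity link escapes.

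### Keywords

Biomarker Combination; Case-Only Design; Minimax Regret; Non-collapsibility; Randomized Trial; Treatment Selection

## 1. Introduction

A treatment that helps some people may be useless or harmful to others, and biomarkers measured in a randomized trial can tell these groups apart. The same markers usually also affect the risk of disease without treatment, in ways that are poorly understood. It is therefore important to know how much this unknown baseline risk hinders the search for a good rule.

One approach estimates the treatment effect and recommends treatment where the estimate is favorable (Qian and Murphy, 2011). Such plug-in rules converge quickly (Audibert and Tsybakov, 2007). On the additive and multiplicative scales, randomization makes a model for the baseline risk unnecessary (Robins, 1994; Lu et al., 2013). The logistic scale is different because the odds ratio is not collapsible (Gail et al., 1984; Neuhaus and Jewell, 1993). Its doubly robust estimators need more than the randomization probability (Tchetgen Tchetgen et al., 2010; Tan, 2019). Its orthogonal estimators retain an error that is quadratic in the error of the risk estimates (Gao and Hastie, 2021; Ge and Díaz, 2026).

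A second approach searches directly for the rule with the best estimated outcome (Zhang et al., 2012; Zhao et al., 2012; Kitagawa and Tetenov, 2018). It needs no risk model, but it converges more slowly. Its regret is of order $n^{-2/3}$ for linear rules (Kim and Pollard, 1990), and follows the rates of Mammen and Tsybakov (1999) for smooth boundaries. Smoothing the criterion helps when the risks are smooth (Horowitz, 1992).

Huang and Fong (2014) developed direct search for a binary outcome and a treatment burden $\delta$. They pointed out that under a generalized linear model the optimal rule is free of the markers' main effect when $\delta=0$, but depends on it when $\delta>0$ and the link is nonlinear. They also found that weights using only the cases performed well. Their first observation describes the form of the optimal rule. It leaves open how hard that rule is to learn.

In this paper we answer this question with matching upper and lower bounds. For non-collapsible links the minimax rate moves continuously from the Mammen–Tsybakov rate to the plug-in rate as the baseline risk becomes smoother. To our knowledge the intermediate exponents, the optimality of direct search inside a correctly specified logistic model, and the dependence on $\delta$ are new.

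Our tools come from the estimation of nonlinear functionals: quadratic and cubic bias corrections, and lower bounds from mixtures (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). The closest work is Kennedy et al. (2024), who localized these tools to estimate a risk difference with an unknown propensity score. Our propensity score is known, and the difficulty comes from the link. We also need only the place where the effect crosses a threshold. Near the zero set of the interaction, non-collapsibility bias is small, so the optimal estimator works in a thin strip around that set. The geometry of the strip produces the new exponents.

Section 2 gives the model, the estimators and the theorems. Section 3 compares the rates with earlier ones, and Section 4 discusses limitations. Proofs are in the Supplementary Appendix.

## 2. Method

We observe $n$ independent copies of $(Y,X,T)$. Here $Y\in\{0,1\}$ indicates disease, $X\in[-1,1]^d$ has density $f$, and the treatment $T\in\{0,1\}$ is independent of $X$ with known $\pi=\Pr(T=1)\in(0,1)$. Let $p_a(x)=\Pr(Y=1\mid X=x,T=a)$ and $\Delta=p_0-p_1$.

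Let $\delta\ge0$ be the burden of one treatment relative to one disease event (Vickers et al., 2007). A rule $A(x)\in\{0,1\}$ has total burden $\theta(A)=E[p_0(X)-A(X)\{\Delta(X)-\delta\}]$. The optimal rule is $A^*=I(\Delta>\delta)$, and the regret of $A$ is

$$\theta(A)-\theta(A^*)=E\big[\,|\Delta(X)-\delta|\;I\{A(X)\ne A^*(X)\}\big].\tag{1}$$

Let $g$ be a known, infinitely differentiable link on $(0,1)$ with $g'>0$, and write

$$g\{p_1(x)\}=g\{p_0(x)\}-\nu(x).\tag{2}$$

We call $\nu$ the interaction; it includes the main effect of treatment. Write $x=(x_1,z)$. Fix $1<\beta\le\infty$, a finite $s\in[0,\beta]$, and $L>2$. Let $\mathcal P$ be the class of distributions satisfying:

(i) $1/L\le p_a\le1-1/L$ and $\|p_0\|_{C^s}\le L$;

(ii) $\|\nu\|_{C^\beta}\le L$, $\partial_1\nu\ge1/L$, and $\nu(\cdot,z)$ has a zero $b(z)\in[-1/2,1/2]$ for every $z$;

(iii) $f\ge1/L$ and $\|f\|_{C^{2s}}\le L$.

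The norms are the usual Hölder norms, with $C^1$ meaning Lipschitz. We use two conventions. The value $\beta=\infty$ means that $\nu$ is *linear*, with intercept and slopes bounded by $L$. The $C^0$ norm is the supremum norm of a measurable function, so $s=0$ imposes no smoothness on $p_0$ or $f$. Condition (ii) makes the boundary a graph, as in Mammen and Tsybakov (1999). We study

$$\mathcal R_n(\delta)=\inf_{\hat A}\sup_{\mathcal P}E\{\theta(\hat A)-\theta(A^*)\}.$$

Links are classified by $v=1/g'$. A link is *additive* if $v$ is constant, as for the identity. It is *multiplicative* if $v$ is affine and nonconstant, as for $\log p$ and $-\log(1-p)$. These two types are *collapsible*. All other links, including the logit, probit and complementary log-log, are *non-collapsible*.

With $\rho=(d-1)/\beta$, define

$$\alpha_0=\frac{\beta}{2\beta+d},\qquad \alpha_1=\frac{d+6s}{d+(2+\rho)(d+4s)},\qquad \alpha_2=\frac{d+3s+sd}{d+(2+\rho)(d+2s+sd)}.\tag{3}$$

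Put $\alpha=\alpha_0$ for a collapsible link and $\alpha=\min\{\alpha_0,\max(\alpha_1,\alpha_2)\}$ otherwise. In the latter case $\alpha<\alpha_0$ exactly when $s<s^*=d(\beta-1)/\{2(2\beta+d+2)\}$. For $\beta=\infty$ we take limits, so $\rho=0$, $\alpha_0=1/2$ and $s^*=d/4$. The estimators use the scales

$$\varepsilon=n^{-\alpha},\qquad H=\varepsilon^{1/\beta},\qquad t=\frac1{n\varepsilon^2H^{d-1}},\qquad h=h_2=\Big(\frac{t^2}n\Big)^{1/d},\qquad h_3=\Big(\frac tn\Big)^{1/d}.\tag{4}$$

Here $\varepsilon$ is the target accuracy for the boundary, $H$ is the size of a local window, $t$ is the width of the strip, and $h_k$ is the distance within which groups of $k$ subjects are compared.

We describe the decision at a point $x^\circ=(x_1^\circ,z^\circ)$. If $|x_1^\circ|>3/4$, we treat exactly when $x^\circ_1>0$. Otherwise, after reflecting coordinates so that $z^\circ\le0$, we use the window

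$$\mathcal B=[x^\circ_1-H/8,\;x^\circ_1+H/8]\times\mathcal B',\qquad \mathcal B'=z^\circ+[0,\,H/(100dL^2)]^{d-1}.$$

Fitted polynomials have degree at most $\lceil\beta\rceil-1$, or at most one if $\beta=\infty$. Let $\{e_j\}$ and $\{e'_j\}$ be bases of such polynomials in $x$ and in $z$, orthonormal under the uniform distributions on $\mathcal B$ and $\mathcal B'$. Put $\omega_j=e_jI_{\mathcal B}/|\mathcal B|$. When $d=1$, $\mathcal B'$ is a point of unit mass.

Let $Q(p)=g(p)-g(p-\delta)$. Given an estimate $\hat\nu(x^\circ)$, we

$$\text{treat if and only if }\ \hat\nu(x^\circ)>Q\{\tilde p_0(x^\circ)\}.\tag{5}$$

Here $\tilde p_0$ is the local polynomial estimator of Audibert and Tsybakov (2007) from the untreated arm, truncated to $[1/L,1-1/L]$. If $s=0$ we set $\tilde p_0=1/2$. Finally, let

$$W=(Y-y_0)\Big(\frac{1-T}{1-\pi}-\frac T\pi\Big),\qquad\text{so that } E(W\mid X)=\Delta(X).$$

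The choices $y_0=0,1,1/2$ give the case-only, control-only and case-control weights of Huang and Fong (2014) at zero burden. Any of them may be used.

### 2.1 A Bias-Corrected Residual

In this subsection and the next, the link is non-collapsible and $s>0$. Write $\Delta=\nu D$, where $D=\mathcal D(p_0,p_1)$ and $\mathcal D(p,p')=(p-p')/\{g(p)-g(p')\}$ extends to a smooth positive function on $(0,1)^2$. We split the sample into a fixed number of equal folds.

Let $K$ be a smooth kernel supported in $[0,1]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil2s\rceil$. Put $K_\tau(x,x')=\tau^{-d}K\{(x'-x)/\tau\}$, $\ell=(\log n/n)^{1/(2s+d)}$ and $\ell_f=(\log n/n)^{1/(4s+d)}$. On the first fold, let $\hat f(x)$ be the mean of $K_{\ell_f}(x,X)$, and let $\hat f(x)\hat p_a(x)$ be the mean of $K_\ell(x,X)YI(T=a)/\Pr(T=a)$. Set $\hat D=\mathcal D(\hat p_0,\hat p_1)$.

For a weight function $\omega$ and a candidate interaction $\tilde\nu$, define the residual

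$$m(\omega,\tilde\nu)=\int\frac{\omega\,(\Delta-\tilde\nu D)f}{\hat D\hat f}=\int\omega\,(\nu-\tilde\nu)\,G,\qquad G=\frac{Df}{\hat D\hat f}.\tag{6}$$

The part involving $\Delta$ is estimated by the mean of $W\omega(X)/\{\hat D(X)\hat f(X)\}$. The other part is $\int\phi Df$, where $\phi=\omega\tilde\nu/(\hat D\hat f)$. To estimate it, replace $D$ by its cubic Taylor polynomial at $(\hat p_0,\hat p_1)$. This is a sum of terms $c_{\mathbf a}\prod_{i=1}^k(p_{a_i}-\hat p_{a_i})$, with $0\le k\le3$ and known functions $c_{\mathbf a}$.

Let $R_a=I(T=a)\{Y-\hat p_a(X)\}/\Pr(T=a)$. The terms with $k=0$ and $k=1$ are estimated by the means of $\phi(X)\hat D(X)$ and $\phi(X)c_{\mathbf a}(X)R_{a_1}$. For $k=2,3$, put $\psi=\phi c_{\mathbf a}\hat f^{1-k}$ and average

$$\prod_{i=1}^kR_{a_i,i}\,\Big\{\sum_{i=1}^k\psi(X_i)\prod_{l\ne i}K_{h_k}(X_i,X_l)-(k-1)\int\psi(x)\prod_{l=1}^kK_{h_k}(x,X_l)\,dx\Big\}\tag{7}$$

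over ordered $k$-tuples of distinct subjects. Let $\hat m(\omega,\tilde\nu)$ be the median of the resulting estimates of (6) from $2q+1$ fresh folds, where $q$ is a large fixed integer.

### 2.2 Identification of Marker Combinations under a Non-collapsible Link

Let $J$ be a large fixed integer. Let $\kappa$ be a bounded kernel on $[-1/16,1/16]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $\mathcal F$ be the set of polynomials in $z$ that stay within $H/16$ of $x_1^\circ$ on $\mathcal B'$. If $\delta<H$, we carry out the following steps, with $\min(s,s^*)$ in place of $s$ here and in Section 2.1.

Step 1. Start from $P=0$ and repeat $J$ times the update $P\leftarrow P+\sum_j\hat m(\omega_j,P)e_j$.

Step 2. If $|P(x^\circ)|>H/(200L)$, return $\hat\nu(x^\circ)=P(x^\circ)$.

Step 3. Otherwise start from $\tilde b\equiv x_1^\circ$ and repeat the following $J$ times. Set

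$$\tilde\nu(x)=P(x)-P\{\tilde b(z),z\},\qquad \omega_j'(x)=\frac1t\,\kappa\Big\{\frac{x_1-\tilde b(z)}t\Big\}\frac{e_j'(z)I_{\mathcal B'}(z)}{|\mathcal B'|}.$$

Replace $\tilde b$ by the element of $\mathcal F$ nearest, in supremum norm on $\mathcal B'$, to $\tilde b-\sum_j\hat m(\omega'_j,\tilde\nu)e_j'/\partial_1P(x^\circ)$. At the end, return $\hat\nu(x^\circ)=P(x^\circ)-P\{\tilde b(z^\circ),z^\circ\}$.

If $\delta\ge H$, we run Step 1 alone, with the original $s$ and with $t=1$ in the definitions of $h_2$ and $h_3$, and return $P(x^\circ)$. Whenever a formula is undefined, the decision is arbitrary.

Step 3 is the source of the gain. On the strip, $\tilde\nu$ is of order $t$, so every error made in estimating $D$ is multiplied by $t$.

### 2.3 Alternative Estimators for the Remaining Cases

For a collapsible link, write $v(p)=v_0+v_1p$ and $\Phi(u)=\int_0^ue^{-v_1y}dy$. Solving $dp/d\nu=-v(p)$ gives $\Delta=\Phi(\nu)v(p_0)$. We use a local form of G-estimation (Robins, 1994). Among polynomials $P$ bounded on $\mathcal B$ by a large constant, minimize the largest absolute value, over $j$, of the sample mean of

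$$\omega_j(X)\Big[W-\Phi\{P(X)\}\,(v_0+v_1Y)\,\frac{1-T}{1-\pi}\Big].\tag{8}$$

Then use $\hat\nu(x^\circ)=P(x^\circ)$ in (5).

For a non-collapsible link with $s=0$, we use direct search. Among polynomials $b'$ with $|b'|\le1$ on $\mathcal B'$, let $\hat b$ maximize the sum of $W$ over subjects in $\{x:z\in\mathcal B',\,x_1>b'(z)\}$. Treat if $x_1^\circ>\hat b(z^\circ)$.

### 2.4 Theoretical Results

Let $\gamma=n^{-s/(2s+d)}$. Define $r$ and $w$ by Table 1.

**Table 1.** Components of the minimax regret.

| Link | $r$ | $w$ if $s<1$ | $w$ if $s\ge1$ |
|---|---|---|---|
| Additive | $n^{-\alpha_0}$ | $0$ | $0$ |
| Multiplicative | $n^{-\alpha_0}+\delta\gamma$ | $\delta^{1/(1-s)}$ | $0$ |
| Non-collapsible | $n^{-\min\{\alpha_0,\,\max(\alpha_1,\alpha_2)\}}+\delta\gamma$ | $\delta^{1/(1-s)}$ | $0$ |

In both theorems, the positive constants $C,c,\delta_0,n_0$ depend only on $g,d,s,\beta,\pi,L$.

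**Theorem 1**—For all $n\ge n_0$ and $0\le\delta\le\delta_0$, the rules of Sections 2.2 and 2.3 satisfy

$$\sup_{\mathcal P}E\{\theta(\hat A)-\theta(A^*)\}\le C\,r(r+w).$$

The proof of Theorem 1 is in Appendices B and C. The next result shows that no method has a better rate.

**Theorem 2**—Suppose $L$ exceeds a constant depending on $g,d,s,\beta$. Then for all $n\ge n_0$ and $0\le\delta\le\delta_0$,

$$\mathcal R_n(\delta)\ge c\,r(r+w).$$

This holds even if $X$ is known to be uniformly distributed.

The proof of Theorem 2 is in Appendix D. Its idea is that fine-scale variation in the baseline risk changes the locally averaged treatment effect. By adjusting the amplitude of that variation, we hide a shift of the boundary everywhere outside a strip of width $t$. The adjustment can be detected only from subjects with nearly identical markers.

Thus $\mathcal R_n(\delta)\asymp r(r+w)$, with no logarithmic gap. For the logistic model with a linear interaction and no burden, this reads

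$$\mathcal R_n(0)\asymp\begin{cases}n^{-1},& s\ge d/4,\\[2pt] n^{-2(d+6s)/(3d+8s)},&(d-5)/4\le s\le d/4,\\[2pt] n^{-2(d+3s+sd)/(3d+4s+2sd)},& s\le(d-5)/4.\end{cases}\tag{9}$$

The change at $s=(d-5)/4$ occurs when the strip becomes thinner than the distance $h$ at which pairs of subjects are compared.

## 3. Comparison of Rates

*An unrestricted baseline risk.* Take $s=0$ and $\delta=0$. The minimax regret is $n^{-2\beta/(2\beta+d)}$ for a collapsible link and $n^{-2\beta/(3\beta+d-1)}$ for every other link. The latter rate is attained by direct search, which never uses the link. Knowing that a logistic interaction model is exactly right therefore does not improve the rate.

*Case-only weights.* For the log link and $y_0=0$, expression (8) vanishes whenever $Y=0$. At zero burden, measuring markers on the cases alone thus attains the minimax rate for the fully measured trial. The same holds for the controls under the link $-\log(1-p)$.

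*Intermediate smoothness.* For a linear interaction and $\delta=0$, regret is bounded by the squared estimation error, so published rates can be compared with (9). Table 2 does this. For every $0<s<d/4$, the exponent in (9) is strictly larger than all four benchmarks.

**Table 2.** Regret exponents for a linear logistic interaction at $\delta=0$. Larger is better. The numerical columns take $s=1$.

| Benchmark | Exponent | $d=4$ | $d=8$ | $d=12$ |
|---|---|---|---|---|
| Direct search | $2/3$ | 0.667 | 0.667 | 0.667 |
| Smoothed search of order $s+1$ | $(2s+2)/(2s+3)$ | 0.800 | 0.800 | 0.800 |
| Orthogonal regression | $\min\{1,4s/(2s+d)\}$ | 0.667 | 0.400 | 0.286 |
| Quadratic functional rate | $\min\{1,8s/(4s+d)\}$ | 1 | 0.667 | 0.500 |
| Minimax | see (9) | 1 | 0.875 | 0.844 |

*A positive burden.* For a non-additive link, the burden leaves the rate unchanged exactly when $\delta\gamma+w\lesssim\varepsilon$. For fixed small $\delta>0$ and $s\ge1$, the minimax regret is $n^{-2s/(2s+d)}$. This is the rate of fully nonparametric risk modeling, however simple the interaction is.

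## 4. Discussion

A function can be absent from the optimal rule and still govern how fast the rule is learned. At zero burden, the baseline risk plays this role exactly for the non-collapsible links. The theorems support the use of direct search by Huang and Fong (2014) when nothing is known about that risk. They also show that any positive Hölder smoothness of the baseline risk and marker density allows a polynomial improvement.

The results have limits. They concern continuous markers, risks bounded away from zero and one, and burdens below a fixed constant. For a rare disease the logit is close to the log link, and we have not tracked how the constants reflect this. The estimators require $s$, $\beta$ and $L$ to be known, and the upper bound for non-collapsible links uses the smoothness of the marker density. They were designed to establish rates, and we have not studied them numerically.

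## References

- Audibert JY, Tsybakov AB. Fast learning rates for plug-in classifiers. *Annals of Statistics*. 2007; 35:608–633.
- Birgé L, Massart P. Estimation of integral functionals of a density. *Annals of Statistics*. 1995; 23:11–29.
- Gail MH, Wieand S, Piantadosi S. Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika*. 1984; 71:431–444.
- Gao Z, Hastie T. Estimating heterogeneous treatment effects for general responses. 2021. arXiv:2103.04277.
- Ge J, Díaz I. Orthogonal machine learning for conditional odds and risk ratios. 2026. arXiv:2604.10412.
- Horowitz JL. A smoothed maximum score estimator for the binary response model. *Econometrica*. 1992; 60:505–531.
- Huang Y, Fong Y. Identifying optimal biomarker combinations for treatment selection via a robust kernel method. *Biometrics*. 2014; 70:891–901.
- Kennedy EH, Balakrishnan S, Robins JM, Wasserman L. Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics*. 2024; 52:793–816.
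- Kerkyacharian G, Picard D. Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*. 1996; 24:485–507.
- Kim J, Pollard D. Cube root asymptotics. *Annals of Statistics*. 1990; 18:191–219.
- Kitagawa T, Tetenov A. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*. 2018; 86:591–616.
- Lu W, Zhang HH, Zeng D. Variable selection for optimal treatment decision. *Statistical Methods in Medical Research*. 2013; 22:493–504.
- Mammen E, Tsybakov AB. Smooth discrimination analysis. *Annals of Statistics*. 1999; 27:1808–1829.
- Neuhaus JM, Jewell NP. A geometric approach to assess bias due to omitted covariates in generalized linear models. *Biometrika*. 1993; 80:807–815.
- Qian M, Murphy SA. Performance guarantees for individualized treatment rules. *Annals of Statistics*. 2011; 39:1180–1210.
- Robins JM. Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics, Theory and Methods*. 1994; 23:2379–2412.
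- Robins J, Li L, Tchetgen E, van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*. 2008; 2:335–421.
- Tan Z. On doubly robust estimation for logistic partially linear models. 2019. arXiv:1901.09138.
- Tchetgen Tchetgen EJ, Robins JM, Rotnitzky A. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*. 2010; 97:171–180.
- van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
- Vickers A, Kattan M, Sargent D. Method for evaluating prediction models that apply the results of randomized trials to individual patients. *Trials*. 2007; 8:14.
- Zhang B, Tsiatis AA, Laber EB, Davidian M. A robust method for estimating optimal treatment regimes. *Biometrics*. 2012; 68:1010–1018.
- Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*. 2012; 107:1106–1118.

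## 5. Supplementary Appendix

Throughout, $n$ is large and $\delta_0\le1/(2L)$ is small. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $n$, $\delta$, $x^\circ$ or the distribution in $\mathcal P$.

### Appendix A. Preliminaries

**The score.** Let $S=\nu-Q(p_0)=g(p_0-\delta)-g(p_1)$. It has the sign of $\Delta-\delta$, and $|S|\asymp|\Delta-\delta|$. Also $|Q|+|Q'|\lesssim\delta$, and $Q'=0$ for an additive link. If two points with the same $z$ lie in $\{|S|\le u\}$, their distance $y$ satisfies $y/L\le2u+C\delta y^{\min(s,1)}$. The last term is absent for an additive link. Hence $y\lesssim u+w$, and

$$\Pr\{|S(X)|\le u\}\lesssim u+w.\tag{A1}$$

**The scales.** Regard (4) as functions of $\alpha$. Then $\varepsilon$ decreases, while $t$ and $h$ increase. The equations $\varepsilon=th^{2s}$ and $\varepsilon=t^{1+s}h^s$ are solved by $\alpha_1$ and $\alpha_2$. So $\max(\alpha_1,\alpha_2)$ is the unique solution of

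$$\varepsilon=t\,h^{2s}\min(1,t/h)^s.\tag{A2}$$

We have $t\le H$ exactly when $\alpha\le\alpha_0$. At $\alpha=\alpha_0$ we have $t=H\ge n^{-1/d}\ge h$, and the right side of (A2) is $Hh^{2s}$. This exceeds $\varepsilon$ exactly when $s<s^*$, with equality at $s=s^*$. This proves the assertion about $s^*$ in Section 2.

For a non-collapsible link with $s\le s^*$, therefore, (A2) holds, and

$$\varepsilon\le th^{2s}\le t\le H,\qquad h\le h_3\le n^{-1/d}\le H.$$

Moreover $1=nt\varepsilon^2H^{d-1}\le nt^3h^{4s}$, which gives $t\ge n^{-(d-4s)/(3d+8s)}$. Since $s^*\le d/4$, it follows that $h\ge n^{-5/(3d+8s)}\ge n^{-2/(4s+d)}$.

Put $\eta=\ell^s$ and $\eta_f=\ell_f^{2s}\le\eta$. For $0<s\le s^*$,

$$B:=h^{2s}+\eta h_3^{2s}+\eta^2\eta_f+\eta^4\lesssim h^{2s}.\tag{A3}$$

Indeed, the last two terms are powers of $\log n/n$ with exponents strictly above $4s/(4s+d)$. The second term equals $h^{2s}\eta t^{-2s/d}$, and $t^{-2s/d}$ is a power of $n$ with exponent strictly below $2s/(3d)\le s/(2s+d)$. If instead $t$ is set to $1$, then $B\lesssim\eta^2$ for every $s>0$.

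**Scaled norms.** For a function $u$ on a box and $0<\tau\le1$, let $\|u\|_\tau$ be the $C^s$ norm of $x\mapsto u(\tau x)$. This norm is nondecreasing in $\tau$, and $\|u\|_1\le\tau^{-s}\|u\|_\tau$. The product rule gives $\|uu'\|_\tau\lesssim\|u\|_\tau\|u'\|_\tau$. By the chain rule, a smooth map with bounded derivatives, applied to functions of bounded norm, has bounded norm. Taylor's formula gives

$$\Big\|u-\int K_\tau(\cdot,x')u(x')dx'\Big\|_\tau\lesssim\tau^s\|u\|_1.\tag{A4}$$

**Two cited results.** First, suppose a binary regression function is Hölder of order $s>0$ and the design density on a cube is bounded above and below. Theorem 3.2 of Audibert and Tsybakov (2007) shows that their estimator with bandwidth $n^{-1/(2s+d)}$ satisfies, for almost every $x$ and all $u>0$,

$$\Pr\{|\tilde p_0(x)-p_0(x)|\ge u\gamma\}\le Ce^{-cu^2}.\tag{A5}$$

This applies here because the untreated arm has at least $n(1-\pi)/2$ subjects, except with exponentially small probability. For $s=0$, (A5) is trivial.

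Second, consider a class of functions with envelope $CI_{\mathcal S}$ and polynomial uniform covering numbers, where $n\Pr(\mathcal S)\gtrsim1$. Theorem 2.14.1 of van der Vaart and Wellner (1996) gives, for fixed $q$,

$$\big\|\sup|\text{sample mean}-\text{expectation}|\big\|_{L^q}\lesssim\{\Pr(\mathcal S)/n\}^{1/2}.\tag{A6}$$

### Appendix B. Accuracy of the Residual

With probability at least $1-1/n$, on the box $[-1,15/16]^d$,

$$\|\hat p_a-p_a\|_\ell\lesssim\eta,\qquad\|\hat f-f\|_\ell\lesssim\eta_f,\qquad\|G-1\|_\ell\lesssim\eta.\tag{B1}$$

To see this, bound the biases by (A4), applied to $fp_a$ and, with $2s$ in place of $s$, to $f$. For the random parts, apply Bernstein's inequality on a polynomially fine grid. It bounds each derivative of order $k\le\lceil2s\rceil$ of a centered kernel mean with bandwidth $\tau\in\{\ell,\ell_f\}$ by $C\tau^{-k}\{\log n/(n\tau^d)\}^{1/2}$, uniformly. Since $\ell\le\ell_f$, the product and chain rules give (B1). We condition on this event.

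**Lemma 1**—There is a function $\varrho$ on $\mathcal B$ with $\|\varrho\|_h\lesssim B$ and the following property. Suppose $\omega$ vanishes outside a subset of $\mathcal B$ of volume $\mathcal V$, on which $|\omega|\lesssim1/\mathcal V$ and $|\tilde\nu|\le M$. Then, conditionally on earlier folds,

$$\Big\|\hat m(\omega,\tilde\nu)-m(\omega,\tilde\nu)-\int\omega\tilde\nu\varrho\Big\|_{L^q}\lesssim\frac{1+M/t}{\sqrt{n\mathcal V}}.$$

This holds for every $s>0$ and every $t\in(0,1]$ used to define $h_2$ and $h_3$.

*Proof.* Consider first the bias from one fold. The cubic Taylor polynomial leaves a remainder of $\|\cdot\|_\ell$ norm $O(\eta^4)$. The terms with $k\le1$, and the part involving $\Delta$, are estimated without bias.

For $k=2,3$, put $u_a=f(p_a-\hat p_a)$, and let $\bar u_a$ be its smoothing by $K_{h_k}$. The target is $\int\phi c_{\mathbf a}f^{1-k}\prod_iu_{a_i}$. Replacing $f^{1-k}$ by $\hat f^{1-k}$ changes the function multiplying $\phi$ by one of $\|\cdot\|_\ell$ norm $O(\eta^2\eta_f)$. The expectation of (7) is

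$$\int\psi\Big\{\sum_iu_{a_i}\prod_{l\ne i}\bar u_{a_l}-(k-1)\prod_l\bar u_{a_l}\Big\}.$$

The expression in braces differs from $\prod_iu_{a_i}$ by products containing at least two factors $u_a-\bar u_a$. By (B1), $\|u_a\|_1\lesssim1$, so (A4) gives $\|u_a-\bar u_a\|_{h_k}\lesssim h_k^s\le\eta$. Also $\|\bar u_a\|_{h_k}\lesssim\eta$. The difference therefore has $\|\cdot\|_{h_k}$ norm $O(\eta^{k-2}h_k^{2s})$. Since $h\le h_3\le\ell$, adding these errors and dividing by $\hat D\hat f$ defines $\varrho$.

For the variance, the sample means contribute $O\{(1+M^2)/(n\mathcal V)\}$. In (7), $\sup|\psi|\lesssim M/\mathcal V$ and $\int|\psi|\lesssim M$. The conditional expectation of (7) given any $i$ of its $k$ subjects is bounded by $CM\mathcal V^{-1}h_k^{-(i-1)d}$ and has mean absolute value $O(M)$. Its second moment is at most the product of these bounds. Hoeffding's variance formula bounds the variance of the U-statistic by

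$$\frac{CM^2}{n\mathcal V}\sum_{i=1}^k(nh_k^d)^{-(i-1)}\lesssim\frac{M^2}{n\mathcal Vt^2},$$

because $(nh_k^d)^{k-1}=t^2\le1$. Finally, by Chebyshev's inequality, the median of $2q+1$ independent copies is more than $u$ standard deviations from their expectation with probability $O(u^{-2(q+1)})$. This gives the $L^q$ bound. ∎

### Appendix C. Proof of Theorem 1

If $|x_1^\circ|>3/4$, then $|\nu(x^\circ)|\ge1/(4L)>|Q|$, so the decision is correct. For the other points, we reduce the analysis of rule (5) to the following claim, for some fixed $q\ge3$.

**(C1)** Outside an event of probability $O(1/n)$, $|\hat\nu(x^\circ)-\nu(x^\circ)|$ is bounded by a random variable with $L^q$ norm $O\{r+n^{-1/q}|S(x^\circ)|\}$.

A wrong decision at $x^\circ$ requires $|S|\le|\hat\nu-\nu|+|Q(\tilde p_0)-Q(p_0)|$ there. By (C1), (A5) and Markov's inequality, its probability is at most $C\min\{1,(r/|S|)^3\}+C/n$. Integrating (1) over dyadic ranges of $|S|$ and using (A1) bounds the expected regret by

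$$C\sum_{k\ge0}2^kr\cdot2^{-3k}(2^kr+w)+C/n\lesssim r(r+w).$$

Let $P^*$ and $b^*$ be the Taylor polynomials of $\nu$ at $x^\circ$ and of $b$ at $z^\circ$. The implicit function theorem bounds the $C^\beta$ norm of $b$. Thus, on the window,

$$|\nu-P^*|\lesssim\varepsilon,\qquad|\partial_1(\nu-P^*)|\lesssim\varepsilon/H,\qquad|b-b^*|\lesssim\varepsilon.$$

These errors vanish when $\beta=\infty$. We repeatedly use the equivalence of norms on polynomials of bounded degree, after rescaling the window by $H$.

**Collapsible links.** The expectation of (8) is $\mu_j(P)+O(\varepsilon)$, where

$$\mu_j(P)=\int\omega_j\{\Phi(P^*)-\Phi(P)\}v(p_0)f.$$

Multiply by the coefficients of $P^*-P$ and sum over $j$. Since $\Phi'$, $v(p_0)$ and $f$ are bounded below, we obtain $\sup_{\mathcal B}|P-P^*|\lesssim\max_j|\mu_j(P)|$.

After multiplication by $|\mathcal B|$, the functions (8) have envelope $CI_{\mathcal B}$ and are Lipschitz in the bounded coefficients of $P$. By (A6), their sample means differ from $\mu_j(P)$, uniformly in $P$, by a variable of $L^3$ norm $O\{\varepsilon+(nH^d)^{-1/2}\}=O(\varepsilon)$. Since $\mu_j(P^*)=0$, the minimizer satisfies (C1).

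**Non-collapsible links with $s=0$.** Here $\varepsilon^3=1/(nH^{d-1})$. The function $\Delta$ has the sign of $x_1-b(z)$, and $|\Delta|\asymp|x_1-b(z)|$. So the expected criterion per subject at $b'$ falls short of that at $b$ by an amount of order $\int_{\mathcal B'}(b'-b)^2$.

Suppose $u\le\sup_{\mathcal B'}|b'-b^*|\le2u$, with $u\ge C\varepsilon$. The shortfall relative to $b^*$ is then at least $cu^2H^{d-1}$. The differences of the criteria form a Vapnik–Chervonenkis type class, supported on a set of probability of order $uH^{d-1}$. By (A6) with $q=2$, the probability that $\hat b$ lies in this range is $O\{(\varepsilon/u)^3\}$. Summing over dyadic $u$ gives $E\{\hat b(z^\circ)-b(z^\circ)\}^2\lesssim\varepsilon^2$.

Wrong decisions on the line $z=z^\circ$ lie within $O(|\hat b-b|+\delta)$ of $b(z^\circ)$, where $|S|$ is at most of the same order. The expected regret is therefore $O(\varepsilon^2+\delta^2)$, as required.

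**Non-collapsible links with $s>0$: Step 1.** Choose $q\ge3$ with $\eta^q\le1/n$. Let $\Xi=\sup_{\mathcal B}|P-P^*|$, and mark updated quantities by $+$. By (6),

$$P^+-P^*=\sum_je_j\int\omega_j\{(P^*-P)(G-1)+(\nu-P^*)G\}+\sum_j(\hat m-m)(\omega_j,P)\,e_j.$$

Apply Lemma 1 with $M=\Xi+C\{H+|\nu(x^\circ)|\}$ and $(nH^d)^{-1/2}\le\varepsilon$. In both variants of the algorithm, $B+\varepsilon/t\lesssim\eta$. For the variant with $t=1$ this uses $\varepsilon\le\gamma$, which follows from (A2) when $s\le s^*$ and from $s\le\beta$ otherwise. Hence

$$\|\Xi^+\|_{L^q}\lesssim\eta\|\Xi\|_{L^q}+\varepsilon+\{H+|\nu(x^\circ)|\}(B+\varepsilon/t).$$

Since $\eta$ is polynomially small, a fixed number of updates gives

$$\|\Xi\|_{L^q}\lesssim\varepsilon+\{H+|\nu(x^\circ)|\}(B+\varepsilon/t).\tag{C2}$$

If $\delta\ge H$, then $t=1$ and $B\lesssim\eta^2\lesssim\gamma$. Since $|\nu|\le|S|+C\delta$, (C2) proves (C1).

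**Steps 2 and 3.** Now let $\delta<H$, and write $s$ for $\min(s,s^*)$. By (A2) and (A3), (C2) becomes $\|\Xi\|_{L^q}\lesssim\{H+|\nu(x^\circ)|\}h^{2s}$. We show that, outside an event of probability $O(1/n)$, the final error has $L^q$ norm

$$O\{\varepsilon+h^{2s}|\nu(x^\circ)|\}.\tag{C3}$$

This implies (C1). Indeed $h^{2s}\le n^{-1/q}$. Also $\delta h^{2s}\le\delta\gamma$ if the original smoothness is at most $s^*$, and $\delta h^{2s}=\delta\varepsilon/H\le\varepsilon$ otherwise.

If $|\nu(x^\circ)|>H/(100L)$, then $\Xi\le|\nu(x^\circ)|/2$ except with probability $O(1/n)$. The algorithm then stops at Step 2, and (C3) holds.

Suppose $|\nu(x^\circ)|\le H/(100L)$, and put $V=\Xi/H$. Then $\|V\|_{L^q}\lesssim h^{2s}\le\eta^2$, so $V\le\eta$ except with probability $O(1/n)$. Condition on such an outcome of Step 1. If the algorithm stops at Step 2, then $|\nu(x^\circ)|\gtrsim H$ and the error is $O\{|\nu(x^\circ)|V\}$, in agreement with (C3).

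It remains to analyze Step 3. Condition (ii) and the size of $\mathcal B'$ give $|b-x_1^\circ|\le H/50$ on $\mathcal B'$, so $b^*\in\mathcal F$. Since $t\le H$, each strip lies in $\mathcal B$. Put $y=x_1-\tilde b(z)$. For every function $u$,

$$\Big|\int\omega_j'\,y\,u\Big|\lesssim t\min(1,t/h)^s\|u\|_h=\varepsilon h^{-2s}\|u\|_h.\tag{C4}$$

For $t\ge h$ this follows from $|y|\le t$. For $t<h$, expand $u$ in $x_1$ about $y=0$. The vanishing moments of $\kappa$ remove the polynomial terms, and the remainder is $O\{(t/h)^s\|u\|_h\}$.

Write $\tilde\nu=yN$ and $P^*(x)-P^*\{\tilde b(z),z\}-\tilde\nu(x)=yN'(x)$. The polynomials $N$ and $N'$ are averages of $\partial_1P$ and $\partial_1(P^*-P)$ along segments in $\mathcal B$. Since $h\le H$, we have $\|N\|_h\lesssim1$ and $\|N'\|_h\lesssim V$.

Apply Lemma 1 with $\mathcal V\asymp tH^{d-1}$ and $M\lesssim t$, and bound its bias term by (C4) and (A3). This gives

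$$\|(\hat m-m)(\omega'_j,\tilde\nu)\|_{L^q}\lesssim\varepsilon.\tag{C5}$$

Let $U=\sup_{\mathcal B'}|\tilde b-b^*|$, $\lambda=\partial_1\nu(x^\circ)$ and $\zeta=\sup_{\mathcal B}|\partial_1\nu-\lambda|$. Then $\zeta=0$ if $\beta=\infty$, and $\zeta\lesssim H^{\min(1,\beta-1)}$ otherwise. Because $\nu\{b(z),z\}=0$,

$$\nu-\tilde\nu=\lambda(\tilde b-b^*)+yN'+O(\zeta U+\varepsilon).$$

Insert this in (6), and use (B1) and (C4) with $u=N'G$:

$$\sum_jm(\omega_j',\tilde\nu)e_j'=\lambda(\tilde b-b^*)+O\{(\zeta+\eta)U+\varepsilon+\varepsilon h^{-2s}V\}.$$

We have $|\partial_1P(x^\circ)-\lambda|\lesssim V\le\eta$, and projection onto $\mathcal F$ at most doubles the distance to $b^*$. With (C5), conditionally on Step 1,

$$\|U^+\|_{L^q}\lesssim(\zeta+\eta)\|U\|_{L^q}+\varepsilon(1+h^{-2s}V).$$

The factor $\zeta+\eta$ is polynomially small. After a fixed number of updates, the conditional $L^q$ norm of $U$ is $O\{\varepsilon(1+h^{-2s}V)\}$. Averaging over Step 1 makes this $O(\varepsilon)$.

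Finally, $b^*(z^\circ)=b(z^\circ)$ and $|x_1^\circ-b(z^\circ)|\le L|\nu(x^\circ)|\le H$. Therefore

$$|\hat\nu(x^\circ)-\nu(x^\circ)|\lesssim U+|x^\circ_1-b(z^\circ)|\sup_{\mathcal B}|\partial_1(P-\nu)|\lesssim U+|\nu(x^\circ)|V+\varepsilon.$$

This proves (C3) and the theorem. ∎

### Appendix D. Proof of Theorem 2

Let $X$ be uniform. We use Assouad's argument in the following form. Suppose each sign vector $\xi$ indexes a prior on $\mathcal P$ under which $\xi_jS\ge u$ on a set $\mathcal G_j$, where the $\mathcal G_j$ are fixed and disjoint. Suppose also that changing one sign changes the mixture law of the sample by at most $1/4$ in squared Hellinger distance. At a point of $\mathcal G_j$, any rule is a test of $\xi_j$ whose two error probabilities sum to at least $1/2$. Hence (1) gives

$$\mathcal R_n(\delta)\gtrsim u\sum_j|\mathcal G_j|.\tag{D1}$$

By *bumps of mesh $\tau$* we mean rescaled copies $\varphi_j$ of a fixed smooth function with values in $[0,1]$. Each is supported in one cell of a grid of mesh $\tau$ and equals one on the concentric cube of half the side, which we call its plateau. By averaging over translations, the grid can be placed so that the plateaus cover at least a fraction $2^{-d}$ of any given set.

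**A reference distribution.** Choose $p^\circ\in(0,1)$. For a non-additive link require $v'(p^\circ)\ne0$, and for a non-collapsible link also require $v''(p^\circ)\ne0$. This is possible because $v'$ has at most one zero on an interval where $v''\ne0$.

Let $\bar\nu=\lambda x_1$, with $\lambda>0$ a small constant. Let $\mathcal I$ be the interval of length $c'w$ with left endpoint $Q(p^\circ)/\lambda$, where $c'$ is another small constant. If $w=0$, set $\bar p=p^\circ$. Otherwise $|Q'|\asymp\delta$ near $p^\circ$, and we define $\bar p(x)$ near $p^\circ$ by

$$Q\{\bar p(x)\}=\lambda\times(\text{the point of }\mathcal I\text{ nearest to }x_1).$$

This is possible because $w\le\delta$, and it gives $|\bar p-p^\circ|\lesssim c'$. Moreover

$$|\bar p(x)-\bar p(x')|\lesssim\delta^{-1}\min(|x-x'|,w)\le|x-x'|^s,$$

so $\bar p$ has bounded $C^s$ norm. The reference score $\bar S=\bar\nu-Q(\bar p)$ satisfies $|\bar S|=\lambda\operatorname{dist}(x_1,\mathcal I)$. Thus, for small $u$,

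$$|\{|\bar S|\le u\}|\gtrsim u+w.\tag{D2}$$

We perturb this distribution in three ways, with $c$ a small constant chosen last. All risks stay near $p^\circ$, and all Hölder norms are bounded by constants that do not involve $L$. The perturbed distributions therefore lie in $\mathcal P$ when $L$ is large.

**Perturbing the interaction.** Let $\varepsilon_0=n^{-\alpha_0}$, $p_0=\bar p$ and $\nu=\bar\nu+c\varepsilon_0\sum_j\xi_j\varphi_j$, with mesh $\varepsilon_0^{1/\beta}$. If $\beta=\infty$, use the single function $\varphi\equiv1$. Changing one sign gives squared Hellinger distance $O(nc^2\varepsilon_0^{2+d/\beta})=O(c^2)$. Let $\mathcal G_j$ be the part of plateau $j$ where $|\bar S|\le c\varepsilon_0/2$. By (D1) and (D2),

$$\mathcal R_n(\delta)\gtrsim\varepsilon_0(\varepsilon_0+w).\tag{D3}$$

**Perturbing the baseline risk.** For a non-additive link and $\delta>0$, let $\nu=\bar\nu$ and $p_0=\bar p-\operatorname{sgn}(Q')\,c\gamma\sum_j\xi_j\varphi_j$, with mesh $n^{-1/(2s+d)}$. On plateau $j$ we have $\xi_j(S-\bar S)\gtrsim c\delta\gamma$. Changing one sign gives squared Hellinger distance $O(nc^2\gamma^2n^{-d/(2s+d)})=O(c^2)$. As before,

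$$\mathcal R_n(\delta)\gtrsim\delta\gamma(\delta\gamma+w).\tag{D4}$$

These two bounds prove the theorem unless the link is non-collapsible and $s<s^*$. We now treat that case. Then (A2) holds, and $nh^d=t^2\to0$.

**Hiding a shift of the boundary.** Let $\nu_\xi=\bar\nu+c\varepsilon\sum_j\xi_j\varphi_j(z)$, with bumps of mesh $H$ in $z$ alone. If $\beta=\infty$ or $d=1$, use $\varphi\equiv1$. We call $[-1,1]\times\operatorname{supp}\varphi_j$ column $j$.

Take a smooth $\vartheta$ supported in $(-1,1)^d$ with $\sum_{k\in\mathbb Z^d}\vartheta(u-k)^2=1$. With independent fair signs $\sigma_k$, put $Z(u)=\sum_k\sigma_k\vartheta(u-k)$. This random field has mean zero, variance one and bounded derivatives of every order.

Write $g^{-1}\{g(p)-y\}=p-y\Lambda(p,y)$. Then $\Lambda$ is smooth and $\Lambda(p,0)=v(p)$. Define

$$\Psi(a,y)=E\,\Lambda\{p+aZ(u),y\},$$

suppressing the arguments $p$ and $u$. Because $EZ=0$,

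$$\partial_a\Psi=a\Gamma,\qquad\Gamma(a,y)=E\Big[Z(u)^2\int_0^1\partial_p^2\Lambda\{p+\tau aZ(u),y\}\,d\tau\Big].$$

For $p$ near $p^\circ$ and small $a$ and $y$, we have $|\Gamma|\ge|v''(p^\circ)|/2$. This is where non-collapsibility is used.

Let $\bar a=a_0h^s$, with $a_0$ a small constant. The equation

$$\Psi\{\bar a(1+\mu),y\}-\Psi(\bar a,y)=\bar a^2\Theta\tag{D5}$$

is equivalent to $\int_0^\mu(1+\tau)\Gamma\{\bar a(1+\tau),y\}d\tau=\Theta$. For $|\Theta|$ below a fixed constant, the implicit function theorem gives a solution $\mu=\Theta\,\mathcal M(\Theta,y,p,u)\in[-1/2,1/2]$. The function $\mathcal M$ and its derivatives are bounded uniformly in $\bar a\le a_0$ and in $u$.

From now on put $p=\bar p(x)$ and $u=x/h$. Let $\chi$ be a smooth cutoff that is zero on $[-1/2,1/2]$ and one outside $(-1,1)$. Define

$$\Theta_\xi(x)=\chi(x_1/t)\,\frac{\bar\nu\Psi(\bar a,\bar\nu)-\nu_\xi\Psi(\bar a,\nu_\xi)}{\bar a^2\,\nu_\xi}.$$

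Let $\mu_\xi(x)$ solve (D5) with $\Theta=\Theta_\xi(x)$ and $y=\nu_\xi(x)$. The prior indexed by $\xi$ has interaction $\nu_\xi$ and random baseline risk

$$p_0(x)=\bar p(x)+\bar a\{1+\mu_\xi(x)\}Z(x/h).\tag{D6}$$

*The prior is supported on $\mathcal P$.* Let $\tau=\min(h,t)\le H$. The numerator in $\Theta_\xi$ is $\bar\nu-\nu_\xi$ times a function of $(\bar\nu,\nu_\xi,\bar p,x/h)$ that is bounded with all its derivatives. Its $\|\cdot\|_\tau$ norm is therefore $O(c\varepsilon)$.

Since $\varepsilon\le t\le H$, we have $|\nu_\xi|\ge\lambda|x_1|/2$ on the support of the cutoff, and $\|\chi(x_1/t)/\nu_\xi\|_t\lesssim1/t$. By (A2),

$$\|\Theta_\xi\|_\tau\lesssim\frac{c\varepsilon}{t\bar a^2}=\frac c{a_0^2}\Big(\frac\tau h\Big)^s,\qquad\bar a^2|\mu_\xi(x)|\lesssim\frac{c\varepsilon}{\max(|x_1|,t)}.\tag{D7}$$

For small $c$, the first bound shows that $\mu_\xi$ is well defined. It also gives $\|\bar a\mu_\xi Z(\cdot/h)\|_\tau\lesssim\tau^s$. As $\|\bar aZ(\cdot/h)\|_h\lesssim h^s$, the function (D6) has bounded $C^s$ norm.

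*The mean risks agree outside the strip.* The prior mean of $p_0$ is $\bar p$. By (D5), the prior mean of $p_1$ is

$$\bar p-\nu_\xi\Psi\{\bar a(1+\mu_\xi),\nu_\xi\}=\bar p-\bar\nu\Psi(\bar a,\bar\nu)+\{1-\chi(x_1/t)\}\,O(c\varepsilon).\tag{D8}$$

It does not depend on $\xi$ where $|x_1|\ge t$.

*The Hellinger distance.* Let $\xi$ and $\xi'$ differ only in coordinate $j$, and use the same field $Z$ for both. The risks then agree outside column $j$. Condition on all $(X_i,T_i)$, whose law does not depend on $\xi$. Join two subjects if their markers are within $2h$ in the maximum norm. Different connected components involve disjoint sets of signs $\sigma_k$. Both conditional laws are therefore products over components, and the squared Hellinger distance is at most the sum over components.

By (D8), a component consisting of one subject contributes $O(c^2\varepsilon^2)$, and only if that subject is in column $j$ with $|x_1|\le t$. The expected total from these components is $O(nc^2\varepsilon^2tH^{d-1})=O(c^2)$.

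Consider a component of size $k\ge2$, and put

$$\varpi(x)=\frac{c\varepsilon\,I(x\in\text{column }j)}{\max(|x_1|,t)}.$$

The probability of any outcome vector is $E\prod_i(m_i+\zeta_i)$. Here $m_i$ is the prior mean probability of the outcome of subject $i$, and $\zeta_i$ is centered with $|\zeta_i|\lesssim\bar a$. Use primes for $\xi'$. By (D8), $|m_i-m_i'|\lesssim\varpi(X_i)$. By smoothness of the link,

$$|\zeta_i-\zeta_i'|\lesssim\bar a\,(|\mu_\xi-\mu_{\xi'}|+|\nu_\xi-\nu_{\xi'}|)(X_i),$$

so (D7) gives $\bar a|\zeta_i-\zeta_i'|\lesssim\varpi(X_i)$.

Expand the product. Terms with exactly one factor $\zeta_i$ have mean zero. In the other terms, change the factors from unprimed to primed one at a time. Each difference $\zeta_i-\zeta_i'$ is then accompanied by a second factor of size $O(\bar a)$. The two probabilities thus differ by at most $C^k\sum_i\varpi(X_i)$. Each is at least $C^{-k}$, so the component contributes at most $C^k\sum_i\varpi(X_i)^2$, for a larger $C$.

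Given the markers of one subject, counting spanning trees bounds the probability that its component has size $k$ by

$$\binom{n-1}{k-1}k^{k-2}(Ch^d)^{k-1}\le(C't^2)^{k-1}.$$

Also $E\varpi(X)^2\lesssim c^2\varepsilon^2H^{d-1}/t$. Since $t\to0$, the expected total from components with $k\ge2$ is at most

$$nE\varpi(X)^2\sum_{k\ge2}C^k(C't^2)^{k-1}\lesssim c^2n\varepsilon^2H^{d-1}t=c^2.$$

The Hellinger condition for (D1) therefore holds when $c$ is small.

*Conclusion.* On the plateau of column $j$,

$$S=\bar S+c\varepsilon\xi_j+O(\delta\bar a).$$

If the bound on the last term is at most $c\varepsilon/4$, let $\mathcal G_j$ be the part of this plateau where $|\bar S|\le c\varepsilon/4$. Then (D1) and (D2) give $\mathcal R_n(\delta)\gtrsim\varepsilon(\varepsilon+w)$. Otherwise $\varepsilon\lesssim\delta\bar a\le\delta n^{-s/d}\le\delta\gamma$, and the same bound follows from (D4).

Combining this bound with (D4) gives $\mathcal R_n(\delta)\gtrsim r(r+w)$. ∎
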